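# On Feature Learning and the Provable Benefit of Dropout Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dropout at a fixed rate in arbitrarily wide two-layer ReLU networks, trained with the square loss from the standard initialization. We show that while the network keeps fitting the data, every hidden neuron follows the gradient flow of its own mean squared activation. This flow reshapes the tangent kernel. As a result, dropout training learns every bounded even function of a hidden $k$-dimensional subspace of below-ambient variance, in polynomial time and from $\tilde O(d)$ samples. On $k$-parities, the same network trained without dropout needs $\Omega(d^k)$ samples, however long it runs.

## 1 Introduction

Dropout was proposed as a way to make large networks generalize better. Its inventors attributed the gain to the features it produces, which look different from those of ordinary training and fire less strongly (Hinton et al., 2012; Srivastava et al., 2014). A theory of dropout should therefore say which features the algorithm learns. It should also exhibit problems that a network learns with dropout and fails to learn without it.

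Mianjy and Arora (2020) gave the first non-asymptotic guarantee on the test error of dropout training in a ReLU network. They work in the lazy regime, where the weights stay near their initial values, and show that dropout learns whatever the initial tangent kernel separates with a margin. Plain stochastic gradient descent (SGD) does the same (Ji and Telgarsky, 2020). Their theorem thus shows that dropout does no harm in a wide network. It leaves open whether dropout does any good.

We show that it does, for the same architecture and initialization, and at any fixed dropout rate. In a network of width $m$, the dropout penalty exerts a force of order $1/m$ on each neuron. With the square loss this force persists after the data are fitted. After about $m/\eta$ steps with learning rate $\eta$, it has moved the neurons by an amount comparable to their norms. We prove that the labels move each neuron by only $\tilde O(1/\sqrt m)$ over the same period. The neurons therefore decouple, and the network stays lazy around a moving point that we can compute.

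Our contributions are the following.

1. We identify the features that dropout learns. On every data set that a two-layer ReLU network can interpolate, each neuron tracks the gradient flow of one convex function that does not involve the labels.
2. We show that on sign-symmetric data this flow is a power method. It lets dropout training learn an arbitrary bounded even function of a hidden $k$-dimensional subspace from $d\ln^3 d$ samples in polynomial time. A random $1/d$ fraction of the trained neurons predicts almost as well.
3. We show that without dropout the same network needs $\Omega(d^k)$ samples to beat the zero predictor on parities. This holds for every stopping time, and also under weight decay that shrinks the weights by any fixed polynomial factor.

To our knowledge, this is the first proof that hidden-layer dropout at a constant rate reduces the sample complexity of training a nonlinear network. The gap is a polynomial of arbitrarily high degree.

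Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results and Section 5 outlines their proofs. Complete proofs are in the Appendix.

## 2 Related Work

Much of the theory of dropout concerns the penalty obtained by averaging over masks (Wager et al., 2013; Mianjy et al., 2018; Wei et al., 2020). Arora et al. (2021) computed this penalty for two-layer ReLU networks and bounded the capacity of networks for which it is small. We use their formula. Advantages of dropout have been proved for linear classifiers with dropped inputs, at the level of minimizers (Wager et al., 2014; Helmbold and Long, 2015).

A second line of work concerns the dynamics. Mianjy and Arora (2020), Liao and Kyrillidis (2022) and Kolomvaki et al. (2026) analyze training with random masks near initialization. Shalova et al. (2024), building on Li et al. (2022), show that for small steps and weak noise, dropout follows a constrained gradient flow on the zero-loss set. Our first theorem can be read as solving such a constrained flow at large width, for a nonsmooth activation and at a fixed noise level. Chizat et al. (2025) classify the mean-field limits of dropout. At a fixed dropout rate the penalty is absent from those limits, which concern the time scale on which the data are fitted. Our results concern a longer time scale. Zhang and Xu (2022) study the condensation of neurons under dropout, and Mori and Mignacco (2025) derive high-dimensional equations for online dropout with few hidden units.

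Other regularizers also take networks beyond their initial kernel. Wei et al. (2019) separate the minimizer of the weight-decay objective from the tangent kernel by a factor of $d$ in sample complexity. Lyu et al. (2024) prove a late transition out of the kernel regime under weight decay. At infinite width, weight decay only rescales the kernel (Lewkowycz and Gur-Ari, 2020), whereas dropout changes its shape.

The problems we consider can be solved by purpose-built spectral methods based on label-weighted covariance matrices (Li, 1992; Mondelli and Montanari, 2019; Chen and Meka, 2020). SGD with batch reuse can exploit similar label transformations (Lee et al., 2024; Arnaboldi et al., 2024). What is new here is that ordinary dropout runs such a method by itself, in a single phase of training. The rate $d^k$ in our lower bound is the familiar one for kernels (Ghorbani et al., 2021).

We borrow several techniques. Counting activation changes is standard in lazy analyses (Du et al., 2019). Tracking the distance to a competitor follows Ji and Telgarsky (2020) and Mianjy and Arora (2020). Hermite features were used for memorization by Daniely (2020) and Bubeck et al. (2020). Our leave-one-out bound for eigenvectors is in the style of Abbe et al. (2020).

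## 3 Preliminaries and Notation

We are given training points $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[N]$. The network and its sub-networks compute
$$f(x;W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad g(W;x,B)=\frac1{q\sqrt m}\sum_{r=1}^m a_rb_r\sigma(w_r^\top x).$$
Here $\sigma$ is the ReLU, with the convention $\sigma'(0)=1/2$. The mask $B=\mathrm{diag}(b_r)$ has independent $\mathrm{Bern}(q)$ entries. The signs $a_r$ are not trained.

> **Algorithm 1: Dropout training**
>
> *Input:* training points, dropout rate $1-q$, learning rate $\eta$.
> 1. Draw $w_{r,1}\sim\mathcal N(0,I/d)$ and $a_r\sim\mathrm{Unif}\{\pm1\}$ independently for $r\in[m]$.
> 2. For $t=1,\dots,T-1$, draw a uniform index $i\in[N]$ and a fresh mask $B_t$, and set
> $$W_{t+1}=W_t-\eta\,\big(g(W_t;x_i,B_t)-y_i\big)\nabla g(W_t;x_i,B_t).$$
>
> *Output:* $f(\cdot\,;W_T)$.

For inputs of norm $\sqrt d$, this is the network and initialization of Mianjy and Arora (2020) after a change of units. The substantive differences are the square loss and the repeated passes over the sample. We omit their max-norm projection, which would be inactive in Theorem 4.1.

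Let $p=(1-q)/q$. Averaging the loss $\frac12(g-y_i)^2$ over the index and the mask gives
$$\frac1{2N}\sum_{i=1}^N\big(f(x_i;W)-y_i\big)^2+\frac pm\sum_{r=1}^m\Psi(w_r),\qquad \Psi(w):=\frac1{2N}\sum_{i=1}^N\sigma(w^\top x_i)^2. \tag{1}$$
The function $\Psi$ is convex and has a Lipschitz gradient. Let $\varphi_\tau(w)$ be the solution at time $\tau$ of $\dot z=-\nabla\Psi(z)$ with $z(0)=w$. We call $\varphi$ the *activation flow*, and we associate iteration $t$ with the time
$$\tau_t:=\eta p(t-1)/m.$$

For $w\sim\mathcal N(0,I/d)$, the tangent kernel along the flow is
$$(K_\tau)_{ij}=x_i^\top x_j\;\mathbb E\big[\sigma'(\varphi_\tau(w)^\top x_i)\,\sigma'(\varphi_\tau(w)^\top x_j)\big].$$
Let $\mathcal E\subseteq\mathbb R^N$ be the span of $y=(y_i)_i$ and of all vectors $(\sigma(v^\top x_i))_i$, $v\in\mathbb R^d$. Every residual vector lies in $\mathcal E$.

**Assumption 1 ($(\Gamma,\bar\tau)$-Regularity).** The numbers $2,N,d,\bar\tau,\|x_i\|,|y_i|$ are at most $\Gamma$, and for all $\tau\in[0,\bar\tau]$:

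- A) $\mathbb P\{|\varphi_\tau(w)^\top x_i|\le h\}\le\Gamma h$ for all $i$ and $h\ge0$;
- B) $e^\top K_\tau e\ge\|e\|^2/\Gamma$ for all $e\in\mathcal E$.

The assumption serves only to quantify the required width.

**Proposition 3.1.** If all $x_i\ne0$ and some bias-free two-layer ReLU network interpolates the data, then for every $\bar\tau$, Assumption 1 holds with some finite $\Gamma$.

Our statistical results concern the following model. In it, $k$, the law of $s$, $f^*$ and $\omega$ are fixed, and $d$ grows.

**Assumption 2 (Hidden Subspace).** Examples have the form $x=Us+\xi$ and $y=f^*(s)$. The unknown matrix $U\in\mathbb R^{d\times k}$ has orthonormal columns, and $\xi\sim\mathcal N(0,I-UU^\top)$ is independent of $s\in\mathbb R^k$. Moreover:

- A) $s$ is sub-Gaussian, almost surely nonzero, and has the same law as $-s$;
- B) $f^*:\mathbb R^k\to[-1,1]$ is measurable and even;
- C) for a known weight function $\omega:[-1,1]\to[\omega_0,1]$ with $\omega_0>0$, there is $\theta<1$ such that $\mathbb E[\omega(y)ss^\top]=\theta\bar\omega I_k$, where $\bar\omega=\mathbb E\,\omega(y)$.

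Evenness is natural here, since the odd part of $f(\cdot\,;W)$ is always linear. Given $n$ independent examples, we augment them by $x\mapsto-x$ and weight the loss by $\omega_i=\omega(y_i)$. By homogeneity, this means running Algorithm 1 on the $N=2n$ points $(\pm\sqrt{\omega_i}\,x_i,\sqrt{\omega_i}\,y_i)$. We measure the risk by $\mathcal R(W)=\mathbb E|f(x;W)-y|$. For labels $\pm1$, this bounds the misclassification error.

*Example 1 (plain square loss).* Take $\omega\equiv1$ and $s\sim\mathcal N(0,\theta I_k)$ for any $\theta\in(0,1)$. Every even $f^*$ is allowed, including the parity $\prod_l\mathrm{sign}(s_l)$ for even $k$.

*Example 2 (isotropic inputs).* Take $k$ even, $s\sim\mathcal N(0,I_k)$, $y=\prod_l\tanh(s_l)$ and $\omega(y)=1-y^2/2$. Then $x\sim\mathcal N(0,I_d)$, so the inputs alone carry no information about $U$. The matrix in C) is scalar by symmetry, and $\theta<1$ because $y^2$ and $s_1^2$ are positively correlated.

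### 3.1 Notation

The $r$-th row of $W_t$ is $w_{r,t}$. We write $\|\cdot\|$ for Euclidean, operator and $L^2$ norms, and $\|\cdot\|_F$ for the Frobenius norm. The vector of training predictions is $f(W)\in\mathbb R^N$, and $e(W)=y-f(W)$. The Jacobian $J(W):\mathbb R^{m\times d}\to\mathbb R^N$ is given by
$$(J(W)V)_i=\frac1{\sqrt m}\sum_ra_r\sigma'(w_r^\top x_i)\,v_r^\top x_i.$$
We call $\sigma'(w_r^\top x_i)$ the *gate* of neuron $r$ on $x_i$. The matrix $Z(\tau)$ has rows $z_r(\tau)=\varphi_\tau(w_{r,1})$. The map $\nabla\Psi$ acts on matrices row by row, and a dot denotes $d/d\tau$.

## 4 Main Results

Our first result describes every neuron at every iteration up to flow time $\bar\tau$.

**Theorem 4.1 (Feature Learning with Dropout).** There is an absolute constant $C$ with the following property. Let Assumption 1 hold with $\Gamma\ge\max\{1/q,\,1/(1-q),\,\ln m\}$, and let $m\ge\Gamma^C$ and $\eta\le m^{-5}$. Then with probability at least $1-1/\Gamma$, for all $t$ with $\tau_t\le\bar\tau$,
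$$\max_{r\in[m]}\big\|w_{r,t}-\varphi_{\tau_t}(w_{r,1})\big\|\le\frac{\Gamma^C}{\sqrt m},\qquad \|e(W_t)\|\le\Gamma^C\Big(e^{-m\tau_t/\Gamma^C}+\frac1{\sqrt m}\Big).$$

The next result shows that these features generalize. Let
$$\tau_*=\frac{\ln d}{(1-\theta)\bar\omega}.$$

**Theorem 4.2 (Learning a Hidden Subspace).** Under Assumption 2, fix $q,\epsilon,\delta\in(0,1)$. There are constants $L,C,d_0\geq1$ such that the following holds for all $d\ge d_0$. If
$$d\ln^3d\le n\le d^{5/4},\qquad m\ge d^C,\qquad \eta\le m^{-5},\qquad \tau_T\in[\tau_*+L,\ \tau_*+2L],$$
then $\mathcal R(W_T)\le\epsilon$ with probability at least $1-\delta$.

The trained network also tolerates far heavier pruning than it saw in training. Let $\mathcal R(W;q')=\mathbb E|g(W;x,B)-y|$, where $g$ and $B$ use $q'$ in place of $q$ and the expectation includes $B$.

**Theorem 4.3 (Pruning after Dropout).** In the setting of Theorem 4.2, with probability at least $1-\delta$, we have $\mathcal R(W_T;q')\le2\epsilon$ for all $q'\in[d^{-1/(1-\theta)}\ln d,\,1]$. This includes $q'=1/d$.

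For the lower bound, call the model a *$k$-parity* if three conditions hold: $k$ is even, the law of $s$ is invariant under changing the sign of any coordinate, and $\mathrm{sign}(y)=\prod_l\mathrm{sign}(s_l)\neq0$ almost surely. The parity in Example 1 and the target in Example 2 both qualify.

**Theorem 4.4 (Failure without Dropout).** Let Assumption 2 hold for a $k$-parity, and fix $\kappa\ge0$ and $\delta\in(0,1)$. There are constants $C,d_0$ such that the following holds for $d\ge d_0$, $d\ln d\le n\le d^k$ and $m\ge d^C$. Run Algorithm 1 with $q=1$ and any $\eta\le1/(2d)$. After step $t$, multiply the weights by $1-\lambda_t$, where $\lambda_t\in[0,1)$ is any fixed sequence with $\prod_t(1-\lambda_t)\ge d^{-\kappa}$. Then with probability at least $1-\delta$,
$$\inf_{t\ge1}\mathcal R(W_t)\ge\mathbb E|y|-C\sqrt{n/d^k}.$$

We comment on the meaning and the scope of these results.

Take the parity of Example 1 with $n=\lceil d\ln^3d\rceil$, and use the same sample, width, initialization and learning rate in two runs. The run with dropout rate $1/2$ reaches risk $\epsilon$ after $T=\Theta(m\ln d/\eta)$ steps. This is polynomial in $d$ when $m=\lceil d^C\rceil$ and $\eta=m^{-5}$. The run without dropout has risk at least $1-o(1)$ forever, and this remains true for any larger $n=o(d^k)$. Neither statement places an upper limit on the width.

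Dropout shrinks the weights by a polynomial factor in Theorem 4.2. Since $\kappa$ is arbitrary in Theorem 4.4, shrinkage alone does not explain the gain. What matters is that dropout shrinks different directions at different rates.

In Example 2, no fixed kernel has a useful margin. Let $U$ range over the $\binom dk$ coordinate subspaces. The corresponding functions $\mathrm{sign}(y)$ are orthonormal. By Bessel's inequality, for any feature map $\phi$ with $\|\phi(x)\|\le1$, the average over $U$ of $\|\mathbb E[\mathrm{sign}(y)\phi(x)]\|^2$ is at most $1/\binom dk$. So for most $U$, a linear predictor with risk at most $\mathbb E|y|/2$ has squared norm $\Omega(d^k)$.

The choice of loss matters. With the logistic loss on separable data, the network can suppress the dropout penalty by growing its margin, and the neurons stay near initialization (Mianjy and Arora, 2020, Lemma 5.2). Our polynomial bounds on the width and the learning rate are crude. Finally, Theorem 4.4 concerns wide networks in this parametrization. It does not cover narrow networks, or weight decay continued until the initialization is erased.

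## 5 Proofs

By (1), the expected update at $W_t$ is $(\tau_{t+1}-\tau_t)F(W_t)$, where
$$F(W)=-\nabla\Psi(W)+J(W)^\top\alpha(W),\qquad \alpha(W)=\frac m{pN}\,e(W). \tag{2}$$
We think of $\alpha$ as the force exerted by the labels. Let $W(\tau)=W_t$ for $\tau\in[\tau_t,\tau_{t+1})$, and define
$$\bar W(\tau)=W_1+\int_0^\tau F(W(\tau'))\,d\tau',\qquad \Delta=\bar W-Z,\qquad \Lambda(\tau)=\int_0^\tau\|\alpha(W(\tau'))\|\,d\tau'.$$
For small $\eta$, the iterates are close to $\bar W$. Since $\Psi$ is convex, each row of $\Delta$ has norm at most about $\Lambda/\sqrt m$. The main step is therefore to bound the total force, despite the factor $m$ in (2).

**Lemma 5.1.** In the setting of Theorem 4.1, with probability at least $1-1/\Gamma$, we have $\sup_{\tau\le\bar\tau}\|W-\bar W\|_F\le1/m$ and $\Lambda(\bar\tau)\le\Gamma^{c}$ for an absolute constant $c$.

The difficulty is that a constant fraction of the gates may switch along the flow. They switch at slightly different times for $W$ and for $Z$, and the labels must compensate. Grönwall's inequality would give a bound exponential in $\Gamma$. Instead, we cut time into windows of length $\ell$. On each window, a pre-activation is either nearly stationary or monotone. The first kind contributes $\ell\Lambda$ in total. The second kind passes the kink at most once, and its contribution is governed by $\|\Delta\|_F$, which is only of order $\sqrt\Lambda$. This gives $\Lambda\le\Gamma^c(\ell\Lambda+\sqrt\Lambda/\ell)$, and a suitable $\ell$ closes the bound.

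Under Assumption 2, the identity $\sigma(t)^2+\sigma(-t)^2=t^2$ makes the flow linear:
$$\varphi_\tau(w)=e^{-\tau H}w,\qquad H=\frac1{2n}\sum_{i=1}^n\omega_ix_ix_i^\top. \tag{3}$$
The hidden subspace is close to the bottom eigenspace of $H$. At time $\tau_*$, it carries a constant fraction of the norm of a typical neuron. By then, however, the network has already memorized the sample with its old features. The next lemma shows that it forgets them.

**Lemma 5.2.** Suppose also that $\nabla\Psi(w)=Hw$ with $\mu I\preceq H\preceq I$ and $\mu>0$. On the event of Lemma 5.1, let $V$ be any Lipschitz path on $[\tau_0,\tau]\subseteq[0,\bar\tau]$ along which $\|V\|_F\le m^{1/16}$ and $\|f(Z)+J(Z)V-y\|\le m^{-1/8}$. Then
$$\|(\Delta-V)(\tau)\|_F^2\le e^{-\mu(\tau-\tau_0)}\|(\Delta-V)(\tau_0)\|_F^2+\frac1\mu\int_{\tau_0}^\tau e^{-\mu(\tau-\tau')}\Big(\|V\|_F+\|\dot V\|_F+\frac1m\Big)^2d\tau'+\frac{\Gamma^c}{m^{1/8}}.$$

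We apply this lemma twice. Before $\tau_*$, the competitor $V$ memorizes the labels, at a cost of order $\sqrt{n/d}$ in norm. After $\tau_*$, it represents almost all of $f^*$ at constant cost and memorizes only the remainder.

**Lemma 5.3.** For every $\epsilon_1>0$, the constants $L$ and $C$ in Theorem 4.2 can be chosen so that $\|W_T-Z(\tau_T)\|_F\le\epsilon_1\sqrt{n/d}$ with probability tending to one as $d\to\infty$.

The gates depend on the sample, so we need a capacity bound that is uniform over them. It must also lose no logarithmic factor.

**Lemma 5.4.** Under Assumption 2 and for $n\ge d$, the class $\mathcal G=\{x\mapsto\mathbb I\{w^\top x>0\}\,v^\top x:\ w\in\mathbb R^d,\ \|v\|\le1\}$ has expected Rademacher complexity $O(\sqrt{d/n})$.

Lemmas 5.3 and 5.4 give a generalization gap of order $\epsilon_1$, and Theorem 4.2 follows. Theorem 4.3 holds because the flow makes the activations small. For Theorem 4.4, we show that without dropout the suitably rescaled weights never leave the neighborhood of initialization. There, the correlation of a neuron with the parity has a gradient of size only $d^{-(k-1)/2}$.

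## 6 Conclusion

In a wide two-layer ReLU network with the square loss, dropout has an explicit effect on the features: each neuron descends its own mean squared activation, while small corrections keep the data fitted. This is enough to lower the sample complexity of $k$-parities from $\Omega(d^k)$ to $\tilde O(d)$. It remains open to treat learning rates that do not depend on the width, and to analyze the nonlinear activation flow that arises for skewed data.

## A Auxiliary Theorems

**Theorem A.1 (Massart, 1990).** The empirical distribution function of $m$ i.i.d. real variables is uniformly within $\varepsilon$ of the true one with probability at least $1-2e^{-2m\varepsilon^2}$.

**Theorem A.2 (Vershynin, 2012, Theorem 5.39 and Remark 5.40).** Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d. and sub-Gaussian. With probability at least $1-2e^{-t}$,
$$\Big\|\frac1n\sum_ix_ix_i^\top-\mathbb E x_1x_1^\top\Big\|\le C\Big(\sqrt{\frac{d+t}n}+\frac{d+t}n\Big),$$
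where $C$ depends only on the sub-Gaussian norm.

**Theorem A.3 (Davis and Kahan, 1970).** Let $H$ and $H'$ be symmetric, each with $k$ eigenvalues at most $a$ and all others at least $a+\gamma$. Let $P,P'$ project onto their bottom $k$-dimensional eigenspaces. Then $\|P-P'\|\le\|(H-H')P'\|/\gamma$. Any orthonormal basis of one of these spaces is within $2\|P-P'\|$, in operator norm, of an orthonormal basis of the other.

**Theorem A.4 (Haussler, 1995).** A family of subsets of $[n]$ with VC dimension at most $d$ has a cover of size $(C/\varepsilon)^d$ at Hamming radius $\varepsilon n$, for every $\varepsilon\in(0,1]$.

**Theorem A.5 (Dudley's bound; see Srebro et al., 2010).** A class with empirical $L^2$ covering numbers $\mathcal N(\cdot)$ has empirical Rademacher complexity at most $4\varepsilon_0+12n^{-1/2}\int_{\varepsilon_0}^\infty\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon$, for every $\varepsilon_0>0$.

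## B Proofs

### B.1 Tracking the activation flow

We write $a\lesssim b$ if $a\le\Gamma^cb$ for an absolute constant $c$. The exponent $C$ in $m\ge\Gamma^C$ is chosen after all such constants. The map $\nabla\Psi$ is monotone and $\Gamma^2$-Lipschitz, and $\nabla\Psi(0)=0$. In particular, $\|\varphi_\tau(w)\|\le\|w\|$.

*Proof of Proposition 3.1.* Let $c_0=\max_i\|x_i\|^2$. The map $\varphi_\tau$ is a bi-Lipschitz homeomorphism. Its inverse is $e^{c_0\tau}$-Lipschitz and does not decrease norms. So the density of $\varphi_\tau(w)$ is at most $e^{dc_0\tau}$ times that of $w$, which gives A).

Next, $e^\top K_\tau e=\mathbb E\|\sum_ie_i\sigma'(z^\top x_i)x_i\|^2$ with $z=\varphi_\tau(w)$. If this vanishes, taking the inner product with $z$ shows that $\sum_ie_i\sigma(z^\top x_i)=0$ for a dense set of $z$. Since the data can be interpolated, $e$ is then orthogonal to $\mathcal E$. Thus $K_\tau$ is positive definite on $\mathcal E$. It is continuous in $\tau$ by A) and dominated convergence, so B) follows by compactness. ∎

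Put $\zeta_{ri}(\tau)=z_r(\tau)^\top x_i$.

**Lemma B.1.** With probability at least $1-1/(2\Gamma)$, the following hold for all $\tau\le\bar\tau$, $r$, $i$ and $h\ge0$.

1. $\|w_{r,1}\|\lesssim1$, $|\dot\zeta_{ri}|\lesssim1$, and $\dot\zeta_{ri}$ has Lipschitz constant $\lesssim1$.
2. $\#\{r:|\zeta_{ri}(\tau)|\le h\}\lesssim mh+\sqrt m$.
3. $e^\top J(Z)J(Z)^\top e\ge\frac3{4\Gamma}\|e\|^2$ for $e\in\mathcal E$.
4. $\int_0^{\bar\tau}\|J(Z)\nabla\Psi(Z)\|^2d\tau\lesssim1$ and $\|f(Z)\|\lesssim1$.

*Proof.* Item 1 follows from Gaussian concentration and $\ln m\le\Gamma$.

Take a time grid of spacing $1/m$. By Theorem A.1 and a union bound, item 2 holds at the grid points. By Hoeffding's inequality, $\|J(Z)J(Z)^\top-K_\tau\|\lesssim m^{-1/2}$ at these points. Moving to the nearest grid point changes each $\zeta_{ri}$ by $\lesssim1/m$, and so changes $\lesssim\sqrt m$ gates. This gives items 2 and 3 at all times.

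The signs $a_r$ are independent of $Z$. Hence $\mathbb E\|f(W_1)\|^2\lesssim1$, and $\mathbb E\|J(Z)\nabla\Psi(Z)\|^2\lesssim1$ at each time. Item 4 follows from Markov's inequality and the identity $\frac d{d\tau}f(Z)=-J(Z)\nabla\Psi(Z)$, valid almost everywhere. ∎

**Lemma B.2.** On the event of Lemma B.1, let $Z=Z(\tau)$, and let every row of $W'$ and of $W''$ be within distance $\lesssim m^{-3/8}$ of the corresponding row of $Z$. Then
$$\|f(W')-f(Z)-J(W'')(W'-Z)\|\lesssim m^{-1/4},$$
$$\|J(W')J(W'')^\top-J(Z)J(Z)^\top\|\lesssim m^{-3/8},\qquad \|J(W')-J(Z)\|\lesssim m^{-3/16}.$$

*Proof.* By item 2, for each $i$ all but $\lesssim m^{5/8}$ neurons have the same gate on $x_i$ in the three matrices. Only the exceptional neurons contribute. Each contributes $\lesssim m^{-7/8}$ to an entry of the first expression. Each contributes $\lesssim1/m$ to an entry of the second, and to a squared row norm of the third. ∎

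*Proof of Lemma 5.1.* Condition on the event of Lemma B.1.

**Step 1: the noise.** Let $t^*$ be the first $t$ with $\max_r\|w_{r,t}\|>\max_r\|w_{r,1}\|+1$. For $t<t^*$, every possible update has Frobenius norm $\lesssim\eta\sqrt m$. By (2), the process $W_t-\bar W(\tau_t)$, stopped at $t^*$, is a martingale. There are $\lesssim m/\eta$ steps before time $\bar\tau$, so its second moment is $\lesssim\eta m^2\le m^{-3}$. By Doob's inequality, it stays below $1/(2m)$ with probability at least $1-1/(2\Gamma)$. Within one step, $\bar W$ moves by $\lesssim\eta\sqrt m$. Hence
$$\|W(\tau)-\bar W(\tau)\|_F\le1/m\qquad\text{for all }\tau\le\min\{\bar\tau,\tau_{t^*}\}. \tag{4}$$

The rest of the proof is deterministic. Let $\hat\tau$ be the largest time in this range with $\Lambda(\hat\tau)\le m^{1/8}$. We work on $[0,\hat\tau]$ and write $\hat\Lambda=\Lambda(\hat\tau)+1$.

**Step 2: single neurons.** We have
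$$\dot\Delta=-\big(\nabla\Psi(\bar W)-\nabla\Psi(Z)\big)+\big(\nabla\Psi(\bar W)-\nabla\Psi(W)\big)+J(W)^\top\alpha. \tag{5}$$
By monotonicity, the first term does not increase the norm of any row $\Delta_r$. The second has norm $\lesssim1/m$. Each row of the third has norm $\lesssim\|\alpha\|/\sqrt m$. So for $\tau'\le\tau$,
$$\|\Delta_r(\tau)\|-\|\Delta_r(\tau')\|\lesssim\frac{\Lambda(\tau)-\Lambda(\tau')+1}{\sqrt m}. \tag{6}$$
In particular, all $|\Delta_r^\top x_i|$ are bounded by a number $h\lesssim\hat\Lambda/\sqrt m\lesssim m^{-3/8}$, and Lemma B.2 applies to $W$ and $\bar W$. The set $S_i(\tau)=\{r:|\zeta_{ri}(\tau)|\le h\}$ has size $\lesssim\sqrt m\,\hat\Lambda$.

**Step 3: the Frobenius norm.** Lemma B.2 and (4) give
$$\|J(W)\Delta+e(W)-(y-f(Z))\|\lesssim m^{-1/4}. \tag{7}$$
Since $\alpha^\top e(W)\ge0$, we get $\alpha^\top J(W)\Delta\lesssim\|\alpha\|$. Take the inner product of (5) with $\Delta$, and use $\|\Delta\|_F\lesssim m^{1/8}$ for the middle term. This gives $\frac d{d\tau}\|\Delta\|_F^2\lesssim1+\|\alpha\|$, and hence
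$$\|\Delta\|_F\lesssim\hat\Lambda^{1/2}. \tag{8}$$

**Step 4: the residual.** Let $\bar e=e(\bar W)\in\mathcal E$ and $v=J(\bar W)\nabla\Psi(W)$. Almost everywhere,
$$\dot{\bar e}=-J(\bar W)J(W)^\top\alpha+v.$$
By (4), $\|\alpha-\frac m{pN}\bar e\|\lesssim1$. Item 3 of Lemma B.1 and Lemma B.2 then give
$$\frac d{d\tau}\|\bar e\|\le-\frac m{2\Gamma pN}\|\bar e\|+\Gamma^c+\|v\|. \tag{9}$$
Integrating yields $\hat\Lambda\lesssim1+\int_0^{\hat\tau}\|v\|$. Now split
$$v=J(Z)\nabla\Psi(Z)+J(\bar W)\big(\nabla\Psi(W)-\nabla\Psi(Z)\big)+\big(J(\bar W)-J(Z)\big)\nabla\Psi(Z). \tag{10}$$
By item 4 and (8), the norms of the first two terms have integral $\lesssim\hat\Lambda^{1/2}$. The $i$-th entry of the third is bounded in absolute value by
$$\frac1{\sqrt m}\sum_r|\dot\zeta_{ri}|\;\mathbb I\{|\zeta_{ri}|\le|\Delta_r^\top x_i|\}. \tag{11}$$

**Step 5: gate crossings.** Fix $i$ and $\ell\in(0,1]$. Split $[0,\hat\tau]$ into $\lesssim1/\ell$ windows of length at most $\ell$. Call $r$ *slow* on a window if $\dot\zeta_{ri}$ vanishes somewhere in it. In that case $|\dot\zeta_{ri}|\lesssim\ell$ throughout the window. Over all windows, the slow neurons contribute to the integral of (11) an amount
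$$\lesssim\frac\ell{\sqrt m}\int_0^{\hat\tau}|S_i|\,d\tau\lesssim\ell\hat\Lambda.$$

Now let $I$ be a window with left endpoint $\tau_I$, and let $\Lambda_I$ be the increase of $\Lambda$ over $I$. If $r$ is not slow on $I$, then $\zeta_{ri}$ is monotone there. A change of variables and (6) give
$$\int_I|\dot\zeta_{ri}|\,\mathbb I\{|\zeta_{ri}|\le|\Delta_r^\top x_i|\}\,d\tau\le2\sup_I|\Delta_r^\top x_i|\lesssim\|\Delta_r(\tau_I)\|+\frac{\Lambda_I+1}{\sqrt m}.$$
The integral vanishes unless $|\zeta_{ri}(\tau_I)|\lesssim\ell+h$. By item 2, this leaves $\lesssim m(\ell+m^{-3/8})$ neurons. By Cauchy–Schwarz, their contribution to the integral of (11) over $I$ is
$$\lesssim\|\Delta(\tau_I)\|_F+(\ell+m^{-3/8})(\Lambda_I+1).$$

Sum over the windows, using (8) and $m^{-3/8}\hat\Lambda\lesssim1$. Together with Step 4, this gives
$$\hat\Lambda\le\Gamma^c\big(\ell\hat\Lambda+\hat\Lambda^{1/2}/\ell\big),$$
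with $c$ independent of $\ell$. The choice $\ell=1/(2\Gamma^c)$ yields $\hat\Lambda\le16\Gamma^{4c}$.

This is less than $m^{1/8}$, so $\hat\tau=\min\{\bar\tau,\tau_{t^*}\}$ by continuity of $\Lambda$. If $\tau_{t^*}\le\bar\tau$, then (4) and (6) give $\|w_{r,t^*}\|<\|w_{r,1}\|+1$ for all $r$, a contradiction. Hence $\hat\tau=\bar\tau$. ∎

*Proof of Theorem 4.1.* The first bound follows from (4), (6) and Lemma 5.1. Since now $\hat\Lambda\lesssim1$, we have $|S_i|\lesssim\sqrt m$. Then (10) and (11) give $\|v\|\lesssim1+\|J(Z)\nabla\Psi(Z)\|$, so $\int\|v\|^2\lesssim1$. Solving (9) and applying Cauchy–Schwarz to the convolution gives the second bound for $\bar e$. By (4), it also holds for $e(W_t)$. ∎

*Proof of Lemma 5.2.* Let $Y=\Delta-V$. By (5),
$$\dot Y=-YH-VH-\dot V-(W-\bar W)H+J(W)^\top\alpha.$$
By (7), Lemma B.2 and the hypotheses on $V$, we have $\|J(W)Y+e(W)\|\lesssim m^{-1/8}$. So $\alpha^\top J(W)Y\lesssim m^{-1/8}\|\alpha\|$. With $b=\|V\|_F+\|\dot V\|_F+1/m$, we obtain
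$$\frac d{d\tau}\|Y\|_F^2\le-2\mu\|Y\|_F^2+2b\|Y\|_F+\frac{\Gamma^c\|\alpha\|}{m^{1/8}}\le-\mu\|Y\|_F^2+\frac{b^2}\mu+\frac{\Gamma^c\|\alpha\|}{m^{1/8}}.$$
Integrate and use Lemma 5.1. ∎

### B.2 Competitors in the hidden-subspace model

From now on, $(x_i,y_i)$, $i\in[n]$, denote the original examples, with $x_i=Us_i+\xi_i$. Multiplicative constants $C,c>0$ depend only on the fixed objects in Assumption 2, unless stated otherwise. The notation $o(1)$ refers to $d\to\infty$ with all constants fixed. Define
$$\mu_1=\frac{\theta\bar\omega}2,\quad\mu_2=\frac{\bar\omega}2,\quad\mu=\frac{\mu_1}2,\quad\iota=\sqrt{\frac dn},\quad M_\tau=e^{-\tau H},\quad A(\tau)=\frac{e^{(\mu_2-\mu_1)\tau}}{\sqrt d}.$$
Then $\mathbb EH=\mu_1UU^\top+\mu_2(I-UU^\top)$ and $A(\tau_*)=1$. Let $\bar x_i=x_i/\|x_i\|$ and $\rho_i=1+\|s_i\|$. For $h\in\mathbb R^n$, let $\|h\|_*^2=\frac1n\sum_i\rho_i^6h_i^2$.

**Lemma B.3.** If $d\ln d\le n\le d^{k+1}$, the following hold with probability $1-o(1)$.

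1. Uniformly over $i\ne j$, we have $\|x_i\|^2=(1+o(1))d$, $|\bar x_i^\top\bar x_j|\le C\sqrt{\ln d/d}$ and $\rho_i^2\le C\ln d$. Also $\frac1n\sum_i\rho_i^{10}\le C$.
2. $\|H-\mathbb EH\|\le C\iota$. Hence $\mu I\preceq H\preceq I$ and $cnI\preceq\sum_ix_ix_i^\top\preceq CnI$.
3. If $n\ge d\ln^3d$, the bottom $k$-dimensional eigenspace of $H$ has an orthonormal basis $\hat U$ such that $\hat s_i:=\hat U^\top x_i$ satisfies $\max_i\|\hat s_i-s_i\|=o(1)$.

*Proof.* Item 1 follows from sub-Gaussian tail bounds, a union bound and the law of large numbers. Item 2 is Theorem A.2 for the vectors $\sqrt{\omega_i}\,x_i$.

For item 3, let $P$, $\hat P$ and $P_i$ be the bottom spectral projections of $\mathbb EH$, $H$ and $H-\omega_ix_ix_i^\top/(2n)$. By Theorem A.3, $\|P_i-P\|\le C\iota$, and we can choose $\hat U$ with $\|\hat U-U\|\le C\iota$. The matrix $P_i-P$ has rank at most $2k$ and is independent of $x_i$. So with probability $1-o(1)$, for all $i$,
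$$\|(P_i-P)x_i\|\le C\iota\sqrt{\ln d},\qquad\|P_ix_i\|\le C\sqrt{\ln d}.$$
Theorem A.3 also gives $\|\hat P-P_i\|\le C\|x_i\|\|P_ix_i\|/n$, so $\|(\hat P-P_i)x_i\|\le C\iota^2\sqrt{\ln d}$. Finally,
$$\hat U(\hat s_i-s_i)=(\hat P-P)x_i+(U-\hat U)s_i,$$
which has norm at most $C\iota\sqrt{\ln d}=o(1)$. ∎

We condition on this event. If $n\ge d\ln^3d$ and $\tau=O(\ln d)$, then $\iota\tau=o(1)$. Therefore
$$e^{\mu_2\tau}M_\tau\ \text{ has eigenvalues }(1+o(1))\sqrt d\,A(\tau)\text{ on }\mathrm{range}(\hat U)\text{, and }1+o(1)\text{ on its complement.} \tag{12}$$
Note that $\sqrt d\,A(\tau)\ge1$.

Let $u\sim\mathcal N(0,I_d)$ and $u_r=\sqrt d\,w_{r,1}$. For a square-integrable $\psi:\mathbb R^d\to\mathbb R^d$, let $V[\psi]$ be the matrix with rows $a_r\psi(u_r)/\sqrt m$, and let
$$\mathcal T_\tau\psi(x)=\mathbb E\big[\sigma'(u^\top M_\tau x)\,\psi(u)^\top x\big].$$
At a training point $x$, the entry of $J(Z(\tau))V[\psi]$ is the empirical version of $\mathcal T_\tau\psi(x)$. If $\psi$ is odd, then $\mathcal T_\tau\psi$ is even. If $\psi\equiv2v$ is constant, then $\mathcal T_\tau\psi(x)=v^\top x$.

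For odd $l$, let $\mathrm{He}_l$ be the Hermite polynomial of degree $l$. Let $1/c_l=\mathbb E[\mathbb I\{G>0\}\mathrm{He}_l(G)]$ for a standard normal $G$; this number is nonzero. Define the odd functions
$$\psi_j(u)=c_l\,\mathrm{He}_l(u^\top\bar x_j)\,\frac{x_j}{\|x_j\|^2},\qquad j\in[n].$$
With $\hat x_i=M_\tau x_i/\|M_\tau x_i\|$, the standard Hermite identities give
$$Q_{ij}(\tau):=\mathcal T_\tau\psi_j(x_i)=(\bar x_j^\top\hat x_i)^l\,\frac{x_i^\top x_j}{\|x_j\|^2},\qquad\mathbb E[\psi_i^\top\psi_j]=\frac{c_l^2\,l!\,(\bar x_i^\top\bar x_j)^{l+1}}{\|x_i\|\|x_j\|}.$$
We use $l=3$ in the proofs of Theorems 4.2 and 4.3, and $l=2k+1$ in the proof of Theorem 4.4. In both cases $n(\ln d/d)^{(l+1)/2}=o(1)$. So the Gram matrix of the $\psi_j$ has operator norm at most $C/d$.

**Lemma B.4 (Memorization).** Let $l=3$ and $d\ln^3d\le n\le d^{5/4}$, and fix $\bar A\ge1$. For large $d$, at all times with $A(\tau)\le\bar A$, the matrix $Q$ is invertible and $\|Q^{-1}\|\le C\bar A^3\ln^{3/2}d$. Moreover, for every Lipschitz path $h(\tau)\in\mathbb R^n$, the path $\beta=Q^{-1}h$ satisfies, almost everywhere,
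$$\|\beta\|\le C\bar A^3\sqrt n\,\|h\|_*,\qquad \|\dot\beta\|\le C\bar A^3\sqrt n\,\big(\|h\|_*+\|\dot h\|_*\big).$$

*Proof.* Write $Q=D+E$, where $D$ is the diagonal part, so $D_{ii}=(\bar x_i^\top\hat x_i)^3$. Let $M'=e^{\mu_2\tau}M_\tau$. By (12),
$$x_i^\top M'x_i\ge d/2,\qquad d/2\le\|M'x_i\|^2\le Cd\bar A^2\rho_i^2.$$
Hence $0<D_{ii}^{-1}\le C\bar A^3\rho_i^3$. The logarithmic derivatives of $x_i^\top M_\tau x_i$ and $\|M_\tau x_i\|$ both lie in $[-1,0]$, so $\|D^{-1}\dot D\|\le3$.

The unit vector $\hat x_i$ moves with speed at most $1$. Thus
$$|E_{ij}|+|\dot E_{ij}|\le C\sqrt{\ln d/d}\;(\bar x_j^\top\hat x_i)^2.$$
By item 2 of Lemma B.3,
$$\sum_j(\bar x_j^\top\hat x_i)^2\le\frac{Cn}d,\qquad\sum_i(\bar x_j^\top\hat x_i)^2\le\frac{Cn}d\|M'\bar x_j\|^2\le\frac{Cn}d\bar A^2\ln d.$$
The operator norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. So $\|E\|+\|\dot E\|\le C\bar A\,d^{-1/4}\ln d$, and both $D^{-1}E$ and $D^{-1}\dot E$ are $o(1)$.

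It follows that $\|Q^{-1}h\|\le2\|D^{-1}h\|$ for every $h$. This gives the bounds on $Q^{-1}$ and $\beta$. For $\dot\beta$, apply the same inequality to $Q\dot\beta=\dot h-\dot D\beta-\dot E\beta$. ∎

Let $\mathcal E'\subseteq\mathbb R^{2n}$ consist of the vectors with entries $\sqrt{\omega_i}(h_i\pm v^\top x_i)$, where $h\in\mathbb R^n$ and $v\in\mathbb R^d$. Since $\sigma(t)=(|t|+t)/2$, we have $\mathcal E\subseteq\mathcal E'$.

**Lemma B.5.** If $Q(\tau)$ is invertible, then $e^\top K_\tau e\ge cd\,\|e\|^2/(1+\|Q^{-1}\|)^2$ for all $e\in\mathcal E'$.

*Proof.* Let $e$ correspond to $(h,v)$, so that $\|e\|^2\ge c(\|h\|^2+n\|v\|^2)$. Take $\psi=2v+\sum_j(Q^{-1}h)_j\psi_j$. Then $\mathcal T_\tau\psi$ equals $e$ on the $2n$ training points, and $\|\psi\|\le C(1+\|Q^{-1}\|)\|e\|/\sqrt d$. By Cauchy–Schwarz, $\|e\|^2=e^\top\mathcal T_\tau\psi\le\|\psi\|\,(e^\top K_\tau e)^{1/2}$. ∎

**Lemma B.6 (Signal).** Let $d\ln^3d\le n\le d^{5/4}$, and fix $\bar A\ge1$ and $\epsilon'>0$. With probability $1-o(1)$ over the sample, there are odd functions $\psi^*_\tau$, defined for $1\le A(\tau)\le\bar A$, with two properties. First, $\psi^*_\tau$ and $\dot\psi^*_\tau$ are uniformly bounded by a constant independent of $d$. Second, the vector with entries $h_i=y_i-\mathcal T_\tau\psi^*_\tau(x_i)$ satisfies $\|h\|_*+\|\dot h\|_*\le\epsilon'$.

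*Proof.* Let $\Phi$ be the standard normal distribution function. For a smooth, odd, compactly supported $\nu:\mathbb R^k\to\mathbb R^k$, define
$$N_\nu(s)=\int\big(\Phi(v^\top s)-\tfrac12\big)\nu(v)\,dv.$$
This function is bounded and Lipschitz. Let $\rho=1+\|s\|$. We claim that the functions $s^\top N_\nu(s)$ are dense among the even functions in $L^2(\rho^6\,d\mathbb P)$.

Suppose an even function $F$ is orthogonal to all of them. Then the odd continuous map $v\mapsto\mathbb E[\rho^6F(s)(\Phi(v^\top s)-\frac12)s]$ vanishes identically. All odd derivatives of $\Phi$ at zero are nonzero. Differentiating at $v=0$ therefore gives $\mathbb E[\rho^6F(s)(v^\top s)^js]=0$ for all $v$ and all odd $j$. For even $j$ this holds by symmetry. So the vector measure $\rho^6F(s)s\,d\mathbb P$ has all moments zero. It has finite exponential moments, and hence is zero. Since $s\ne0$ almost surely, $F=0$, which proves the claim.

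Choose $\nu$ with $\mathbb E[\rho^6(y-s^\top N_\nu(s))^2]\le(\epsilon'/2)^2$. Let $\gamma_k$ be the standard normal density on $\mathbb R^k$. With $A=A(\tau)$, set
$$\psi^*_\tau(u)=A^k\,\hat U\nu(A\hat U^\top u)\big/\gamma_k(\hat U^\top u).$$
The first property holds because $\nu$ is smooth and compactly supported.

Let $x_i^\perp=x_i-\hat U\hat s_i$. Integrate out the part of $u$ orthogonal to $\hat U$, and substitute $v=A\hat U^\top u$. This gives
$$\mathcal T_\tau\psi^*_\tau(x_i)=\hat s_i^\top N_\nu(R_i\hat s_i),\qquad R_i=\frac{\hat U^\top M_\tau\hat U}{A\,\|M_\tau x_i^\perp\|}.$$
By (12), $R_i=I+o(1)$. The logarithmic derivatives of $\hat U^\top M_\tau\hat U$, $A$ and $\|M_\tau x_i^\perp\|$ are $-\mu_1I+O(\iota)$, $\mu_2-\mu_1$ and $-\mu_2+O(\iota)$. The leading terms cancel, so $\dot R_i=O(\iota)$. Hence, uniformly in $i$ and $\tau$,
$$\big|h_i-\big(y_i-s_i^\top N_\nu(s_i)\big)\big|+|\dot h_i|\le o(1)\,\rho_i^2.$$
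The second property follows from the law of large numbers and item 1 of Lemma B.3. ∎

### B.3 Learning and pruning

*Proof of Lemma 5.3.* Fix $L\ge1$ and $\epsilon'>0$, to be chosen at the end. Let $\bar\tau=\tau_*+2L$, so that $A\le e^L$ on $[0,\bar\tau]$.

**Regularity.** Under (3), each pre-activation is Gaussian with variance at least $ce^{-2\bar\tau}=d^{-O(1)}$. Together with Lemmas B.4 and B.5, this gives Assumption 1 with $\Gamma=\max\{d^{O(1)},\ln m\}$. When $m$ exceeds a large enough power of $d$, it exceeds any prescribed power of $\Gamma$. So Theorem 4.1 and Lemma 5.2 apply, and their error terms are $o(1)$.

**Finite width.** For a fixed $\psi$, let
$$\mathrm{dev}(\psi)=\sup_{v}\Big\|\frac1m\sum_r\sigma'(u_r^\top v)\psi(u_r)-\mathbb E[\sigma'(u^\top v)\psi(u)]\Big\|.$$
As $v$ varies, there are at most $m^{Cd}$ gate patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums, applied to each coordinate, give
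$$\mathbb E\,\mathrm{dev}(\psi)\le Cd\sqrt{\ln m/m}\,\|\psi\|.$$
Also, $\sup_\tau\mathrm{dev}(\psi^*_\tau)\le\mathrm{dev}(\psi^*_{\tau_*})+\int\mathrm{dev}(\dot\psi^*_\tau)\,d\tau$. By Markov's inequality, with probability $1-o(1)$, we have $\mathrm{dev}\le m^{-1/4}$ simultaneously for all $\psi_j$, all $\psi^*_\tau$, and the $d$ constant coordinate vectors.

By Chebyshev's inequality, with probability $1-o(1)$, the Gram matrix of the $V[\psi_j]$ is within $1/d$ of that of the $\psi_j$. Hence
$$\Big\|V\Big[\sum_j\beta_j\psi_j\Big]\Big\|_F\le C\|\beta\|/\sqrt d\qquad\text{for all }\beta. \tag{13}$$

Each competitor below has the form $V[\psi_\tau]$, where $\psi_\tau$ combines the functions just listed with coefficients of size $d^{O(1)}$. Each satisfies $\mathcal T_\tau\psi_\tau=y-f(Z)$ on the training points. It therefore meets the hypotheses of Lemma 5.2.

**Cancelling the initial function.** Write $f(\pm x_i;Z)=h^0_i\pm\bar z^\top x_i$, where
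$$h_i^0=\frac1{2\sqrt m}\sum_ra_r|z_r^\top x_i|,\qquad\bar z=\frac1{2\sqrt m}\sum_ra_rz_r=M_\tau\bar z(0).$$
Let $V^0=-V[2\bar z+\sum_j(Q^{-1}h^0)_j\psi_j]$. The signs $a_r$ are independent of $Z$, so $\mathbb E\|\bar z(0)\|^2\le1$ and $\mathbb E[(h^0_i)^2+(\dot h^0_i)^2]\le Ce^{-2\mu\tau}$. By Markov's inequality, Lemma B.4 and (13), with probability $1-o(1)$,
$$\|V^0(0)\|_F^2+\int_0^{\bar\tau}e^{\mu\tau}\big(\|V^0\|_F^2+\|\dot V^0\|_F^2\big)d\tau\le\frac nd\ln d.$$
Differentiating $e^{\mu\tau}\|V^0\|_F^2$ shows that this quantity obeys the same bound, up to a constant factor. For $\tau\ge\tau_*$ we have $e^{-\mu\tau}\le d^{-c}$. So at such times, both $\|V^0(\tau)\|_F^2$ and the contribution of $V^0$ to the bound of Lemma 5.2 are $o(n/d)$.

**First phase.** On $[0,\tau_*]$, use the competitor $V^0+V^1$ with $V^1=V[\sum_j(Q^{-1}h)_j\psi_j]$ and $h_i=y_i$. Lemma B.4 with $\bar A=1$ and (13) give $\|V^1\|_F+\|\dot V^1\|_F\le C\sqrt{n/d}$. Since $\Delta(0)=0$, Lemma 5.2 yields
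$$\|\Delta(\tau_*)\|_F\le C\sqrt{n/d},$$
where $C$ does not depend on $L$.

**Second phase.** On $[\tau_*,\bar\tau]$, use $V^0+V^2$ with $V^2=V[\psi^*_\tau+\sum_j(Q^{-1}h)_j\psi_j]$. Here $\psi^*_\tau$ and $h$ come from Lemma B.6 with $\bar A=e^L$. Since $n/d\to\infty$, the bounded part $\psi^*_\tau$ is negligible, and for large $d$,
$$\|V^2\|_F+\|\dot V^2\|_F\le Ce^{3L}\epsilon'\sqrt{n/d}.$$
For $\tau\in[\tau_*+L,\bar\tau]$, Lemma 5.2 now gives
$$\|\Delta(\tau)\|_F\le C\big(e^{-\mu L/2}+e^{3L}\epsilon'+o(1)\big)\sqrt{n/d}.$$
Choose $L$ large and then $\epsilon'$ small, and use (4). ∎

*Proof of Lemma 5.4.* For nonempty $S\subseteq[n]$, let $X_S$ have rows $x_i$, $i\in S$. Let $D\ge1$ be the smallest number such that
$$\|X_S\|^2\le D^2\big(d+|S|\ln(en/|S|)\big)\quad\text{for all }S.$$
Theorem A.2 and a union bound over $S$ give $\mathbb ED\le C$.

Fix $\varepsilon\in[\iota,1]$. Suppose $\|v-v'\|\le\varepsilon$, and the halfspaces of $w$ and $w'$ disagree on at most $\varepsilon^3n$ sample points. The two corresponding functions are then at empirical $L^2$ distance at most
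$$CD\Big(\varepsilon+\iota+\sqrt{\varepsilon^3\ln(e/\varepsilon^3)}\Big)\le CD\varepsilon.$$
By Theorem A.4 and a net of the unit ball, $\mathcal G$ has a cover of size $(C/\varepsilon)^{4d}$ at this radius. Its diameter is at most $CD$. Theorem A.5 with $\varepsilon_0=CD\iota$ bounds its empirical Rademacher complexity by $CD\iota$. ∎

*Proof of Theorem 4.2.* Let $Z=Z(\tau_T)$ and $R=\epsilon_1\sqrt{n/d}$. We have
$$\sigma(w^\top x)-\sigma(z^\top x)=\int_0^1\mathbb I\{(z+\lambda(w-z))^\top x>0\}\,(w-z)^\top x\,d\lambda.$$
On the event of Lemma 5.3, $m^{-1/2}\sum_r\|w_{r,T}-z_r\|\le R$. So $\hat F=f(\cdot\,;W_T)-f(\cdot\,;Z)$ is $R$ times a mixture of elements of $\mathcal G$.

Let $\hat{\mathbb E}$ denote the average over the $n$ examples. By symmetrization, contraction and Lemma 5.4, the expected supremum of $\big|\mathbb E|F-y|-\hat{\mathbb E}|F-y|\big|$ over all such functions $F$ is at most $CR\iota+n^{-1/2}=C\epsilon_1+o(1)$. By Markov's inequality, the supremum is at most $C\epsilon_1/\delta$ with probability at least $1-\delta/2$, for large $d$.

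Over the initialization, $\mathbb Ef(x;Z)^2\le e^{-2\mu\tau_*}\|x\|^2/d$ for every $x$. So both $\mathbb E|f(x;Z)|$ and $\hat{\mathbb E}|f(x;Z)|$ are $o(1)$ with probability $1-o(1)$. By Theorem 4.1, $\hat{\mathbb E}|f(x;W_T)-y|=o(1)$. Therefore $\hat{\mathbb E}|\hat F-y|=o(1)$, and
$$\mathcal R(W_T)\le\mathbb E|\hat F-y|+o(1)\le C\epsilon_1/\delta+o(1)$$
with probability at least $1-\delta/2-o(1)$. Take $\epsilon_1=\epsilon\delta/(2C)$. ∎

*Proof of Theorem 4.3.* For a mask with parameter $q'$,
$$\mathbb E_{x,B}(g-f)^2\le\frac1{q'm}\sum_r\mathbb E_x(w_{r,T}^\top x)^2\le\frac{C\,\|W_T\|_F^2}{q'm}.$$
By (12),
$$\frac{\mathbb E\|Z(\tau_T)\|_F^2}m=\frac{\|M_{\tau_T}\|_F^2}d\le Ce^{2L}e^{-2\mu_2\tau_*}=Ce^{2L}d^{-1/(1-\theta)}.$$
By Lemma 5.3, $\|W_T-Z(\tau_T)\|_F^2/m$ is smaller still when $m$ is a large enough power of $d$. So with probability $1-o(1)$, we have $\|W_T\|_F^2/m\le d^{-1/(1-\theta)}\sqrt{\ln d}$. On this event, $\mathcal R(W_T;q')\le\mathcal R(W_T)+o(1)$ uniformly over the stated range of $q'$. ∎

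### B.4 Training without dropout

*Proof of Theorem 4.4.* In this proof, constants may also depend on $\delta$ and $\kappa$.

**The initial kernel.** With $l=2k+1$, item 1 of Lemma B.3 gives $\|Q(0)-I\|=o(1)$. By Lemma B.5, $K_0\succeq cd\,I$ on $\mathcal E'$. So Lemmas B.1 and B.2 apply with $\bar\tau=0$, $Z=W_1$ and $\Gamma=\max\{d^{k+\kappa+2},\ln m\}$.

Let $J_1=J(W_1)$ and $K=J_1J_1^\top$. By Hoeffding's inequality, also $K\succeq cd\,I$ on $\mathcal E'$ with probability $1-o(1)$. Since $\sigma'(t)=(1+\mathrm{sign}\,t)/2$, the range of $J_1$ lies in $\mathcal E'$, and hence equals it. For $e\in\mathcal E'$, put $|e|_K=\|J_1^+e\|_F=(e^\top K^+e)^{1/2}$, where $+$ denotes the pseudoinverse. Then
$$\|e\|\lesssim|e|_K\le C\|e\|/\sqrt d.$$

**Removing the weight decay.** Let $\pi_t=\prod_{t'<t}(1-\lambda_{t'})^{-1}\in[1,d^\kappa]$. Set $\tilde W_t=\pi_tW_t$ and $e_t=\pi_ty-f(\tilde W_t)\in\mathcal E'$, where $y$ is the vector of the $2n$ training labels. By homogeneity,
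$$\tilde W_{t+1}=\tilde W_t+\eta\,e_{t,i}\,J(\tilde W_t)^\top\mathbf 1_i,$$
where $i$ is the sampled index and $\mathbf 1_i$ is the $i$-th coordinate vector.

**The path is short.** Let $t^*$ be the first $t$ with $\sum_{t'<t}\eta\|e_{t'}\|>m^{1/8}$. For $t<t^*$, the rows of $\tilde W_t$ are within $\lesssim m^{-3/8}$ of their initial values. Then $\|e_t\|\lesssim m^{1/8}$, so the same is true of $\tilde W_{t+1}$. Applying Lemma B.2 along the segment between them gives
$$f(\tilde W_{t+1})-f(\tilde W_t)=\eta\,e_{t,i}\,(K\mathbf 1_i+\varepsilon_t),\qquad\|\varepsilon_t\|\lesssim m^{-3/8}.$$
Here $|K\mathbf 1_i+\varepsilon_t|_K^2=K_{ii}+o(1)\le2d\le1/\eta$. So $e'=\pi_ty-f(\tilde W_{t+1})$ satisfies
$$|e'|_K^2\le|e_t|_K^2-\eta e_{t,i}^2+\eta\,\Gamma^cm^{-3/8}\|e_t\|^2.$$
Averaging over $i$ and using $|e_t|_K\le\|e_t\|$ gives $\mathbb E|e'|_K^2\le(1-\frac\eta{2N})|e_t|_K^2$. By Jensen's inequality, on the event $t<t^*$,
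$$\mathbb E\big[\,|e_{t+1}|_K\mid\text{past}\,\big]\le\Big(1-\frac\eta{4N}\Big)|e_t|_K+(\pi_{t+1}-\pi_t)|y|_K.$$
Summing over $t$ gives $\mathbb E\sum_{t<t^*}\eta\|e_t\|\lesssim1$. By Markov's inequality, with probability $1-o(1)$, we have $t^*=\infty$ and $\sum_t\eta\|e_t\|\lesssim1$.

**A sharp bound on the displacement.** Let $\Delta_t=\tilde W_t-W_1$ and $V_t=J_1^+(\pi_ty-f(W_1))$. Lemma B.2 gives $\|J(\tilde W_t)(\Delta_t-V_t)+e_t\|\lesssim m^{-1/8}$. Expanding the square and using $\eta\le1/(2d)$, we get
$$\|\Delta_{t+1}-V_t\|_F^2\le\|\Delta_t-V_t\|_F^2+\Gamma^cm^{-1/8}\eta\|e_t\|.$$
The last terms sum to $o(1)$, and $\|V_{t+1}-V_t\|_F=(\pi_{t+1}-\pi_t)|y|_K$. By induction,
$$\|\Delta_t-V_t\|_F\le\|V_1\|_F+(\pi_t-1)|y|_K+o(1).$$
We have $\|y\|^2\le2n$ and $\mathbb E\|f(W_1)\|^2\le Cn$. So with probability at least $1-\delta/2$,
$$\|\Delta_t\|_F\le C\pi_t\sqrt{n/d}\qquad\text{for all }t. \tag{14}$$

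**Correlation with the parity.** Let $\chi=\prod_l\mathrm{sign}(s_l)$ and $G(w)=\mathbb E[\chi\,\sigma(w^\top x)]$. The function $G$ is $C$-Lipschitz. Put $w_\perp=w-UU^\top w$ and $v=U^\top w/\|w_\perp\|$. Integrating out $\xi$ gives
$$\nabla G(w)=U\,\mathbb E[\chi\,\Phi(v^\top s)\,s]+\frac{w_\perp}{\|w_\perp\|}\,\mathbb E[\chi\,\Phi'(v^\top s)].$$
By sign invariance, $\chi$ is orthogonal to all polynomials in $s$ of degree below $k$. Taylor's theorem then gives $\|\nabla G(w)\|\le C\min\{1,\|v\|^{k-1}\}$.

Let $\vartheta_r$ be the Lipschitz constant of $G$ on the ball of radius $d^{-1/2}$ around $w_{r,1}$. This ball contains row $r$ of every $\tilde W_t$. We have $U^\top w_{r,1}\sim\mathcal N(0,I_k/d)$, and $\|(w_{r,1})_\perp\|\ge1/2$ except with probability $e^{-cd}$. Hence $\mathbb E\vartheta_r^2\le Cd^{-(k-1)}$. Since $G(w)=w^\top\nabla G(w)$, the same bound holds for $\mathbb EG(w_{r,1})^2$.

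By (14), Markov's inequality and the independence of the signs $a_r$, with probability at least $1-\delta$, for all $t$,
$$\big|\mathbb E[\chi f(x;W_t)]\big|\le\Big|\frac1{\sqrt m}\sum_ra_rG(w_{r,1})\Big|+\frac{\|\Delta_t\|_F}{\pi_t}\Big(\frac1m\sum_r\vartheta_r^2\Big)^{1/2}\le C\sqrt{\frac n{d^k}}.$$
Finally, $\mathcal R(W_t)\ge\mathbb E[\chi(y-f(x;W_t))]=\mathbb E|y|-\mathbb E[\chi f(x;W_t)]$, which proves the theorem. ∎
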